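# Zooming In on the Delay Penalty in Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** With adversarial rewards and arbitrary feedback delays of total size $D$, Lipschitz bandits admit regret $\tilde O(T^{\frac{d_z+1}{d_z+2}}+\sqrt D)$. The first term adapts to the rewards through the zooming dimension $d_z$, but the second does not. We show that the second term can adapt too, and that it depends on the *diameter* of the near-optimal region. A single algorithm, given no information about the rewards or delays, replaces $\sqrt D$ by a fixed point of this diameter. A lower bound of the same form holds after every reward history. If the running average of the rewards has a quadratic peak, the penalty is $\tilde O(\sum_t d_t/t)$, so a constant delay $\tau$ costs $\tilde O(\tau)$ instead of $\sqrt{\tau T}$. No reward function needs to be concave or stationary. For peaks of any order $\alpha>1$ we determine the minimax regret up to logarithmic factors, and find a phase transition at $\alpha=2$.

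## 1 Introduction

In a Lipschitz bandit, the arms form a metric space and nearby arms have similar rewards. Zooming algorithms refine their discretization only where rewards are high, so their regret depends on how many small balls cover the near-optimal arms (Kleinberg et al., 2008; Podimata and Slivkins, 2021).

Liu, Chen and Huang (2026) extended these guarantees to arbitrary oblivious delays, at an additive cost of $\tilde O(\sqrt D)$. That cost is the same for every reward sequence. For a constant delay $\tau$ it is about $\sqrt{\tau T}$, which overtakes the zooming term soonest on the instances where zooming helps most. This work asks whether zooming can also reduce the cost of delay, and what quantity plays the role of the zooming dimension there.

### 1.1 Delayed Feedback and the Delay Radius

Let $X=[0,1]^d$ with the $\ell_\infty$ metric $\delta$, and let $T\ge4$. The $1$-Lipschitz functions $\mu_t:X\to[0,1]$ and the integer delays $d_t\ge0$ are fixed in advance and hidden from the agent. In round $t$ the agent plays $x_t$. A reward $r_t\in[0,1]$ with mean $\mu_t(x_t)$ is drawn, using fresh randomness, from a law determined by $(t,x_t)$. The pair $(t,r_t)$ is revealed at the end of round $t+d_t$. Write $D=\sum_td_t$ and

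$$M_t(x)=\sum_{s\le t}\mu_s(x),\qquad G_t(x)=\max_X M_t-M_t(x),\qquad R(t)=\max_X M_t-\sum_{s\le t}\mu_s(x_s).$$

Throughout, $n$ is a power of two smaller than $T$. *Epoch* $n$ is the set of rounds $I_n=(n,\min\{2n,T\}]$, and its delay is

$$D_n=\sum_{t\in I_n}\min\{d_t,\ \max I_n-t\}.$$

The *contenders* at level $\rho$ are the arms that were within $\rho$ of the leader at every checkpoint so far:

$$S_n(\rho)=\{x\in X:\ G_s(x)\le\rho\ \text{ for } s=1,2,4,\dots,n\}.$$

With $\operatorname{diam}\emptyset=0$, the **delay radius** with multiplier $\kappa$ is

$$\Psi_\kappa=\sup\Big\{\rho\ge0:\ \rho\le\kappa\sqrt{D_n}\,\operatorname{diam}S_n(\rho)\ \text{ for some } n\Big\}.$$

It is the largest lead that an adversary can overturn while the agent waits for feedback, up to the multiplier. Always $\Psi_\kappa\le\kappa\sqrt D$.

**Main Contribution.** Our results concern the delay term, and Table 1 compares them with earlier bounds.

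- We give an algorithm whose delay penalty is $\Psi_\kappa$ with $\kappa=O(\log^{5/2}T)$, for every reward and delay sequence (Theorem 3.1).
- We show that after any history, some continuation increases the regret of any algorithm by an amount given by the same fixed point with $\kappa=1/64$ (Theorem 3.2).
- For running averages with a peak of order $\alpha$, we find the minimax regret for every profile of delay budgets and every constant delay (Theorem 4.1).

| | Adversarial rewards | Delay | Delay penalty, up to logarithms |
|---|---|---|---|
| Zimmert and Seldin (2020) | finitely many arms | arbitrary | $\sqrt D$ |
| Liu, Chen and Huang (2026) | Lipschitz | arbitrary | $\sqrt D$ |
| **Theorem 3.1** | Lipschitz | arbitrary | $\Psi_\kappa$ |
| **Theorem 4.1** | quadratic peak | arbitrary | $\max_n D_n/n$ |
| **Theorem 4.1** | peak of order $\alpha\le2$ | constant $\tau$ | $\tau$ |
| **Theorem 4.1** | peak of order $\alpha>2$ | constant $\tau$ | $\tau\,(T/\tau)^{\frac{\alpha-2}{2\alpha-2}}$ |

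*Table 1: Delay penalties.*

The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log T$. These powers and the constants may depend on $d$ and on the growth parameters of Section 4.

## 2 Related Works

**Lipschitz Bandits.** Zooming is due to Kleinberg et al. (2008), and Potfer and Perchet (2026) give finer instance-dependent bounds for stochastic rewards. Podimata and Slivkins (2021) introduced adversarial zooming. Liu, Kang and Lee (2026) treat stochastic rewards with stochastic delays. The closest work is Liu, Chen and Huang (2026), whose model we use.

**Bandits with Delayed Feedback.** For finitely many arms, the adversarial penalty is of order $\sqrt D$ up to logarithms, and it can be reduced by skipping very late rounds (Thune et al., 2019; Zimmert and Seldin, 2020). Stochastic rewards allow a penalty linear in the delay (Joulani et al., 2013; Masoudian et al., 2022). So do strongly convex losses (Wan et al., 2022; Qiu et al., 2025), for which Xiang et al. (2026) show that the timing of the delays matters. These improvements use stationarity or the curvature of each loss. Ours uses only the shape of the cumulative reward.

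**Techniques.** We borrow several ideas:

- the optimistic estimates of EXP3.P (Auer et al., 2002);
- unequal regret guarantees across arms (Lattimore, 2015; Bubeck et al., 2019) and second-order corrections (Chen et al., 2021);
- nested exponential weights (Martin et al., 2022);
- the use of negative regret to pay for neglected arms (Auer and Chiang, 2016);
- comparison with an agent that sees pending feedback (György and Joulani, 2021).

The delay radius is modeled on the critical radii of statistical learning (Bartlett et al., 2005).

## 3 Results for General Rewards

The *zooming tree* has root $X$, and each cube $u$ of side $L(u)$ is partitioned into $2^d$ children of side $L(u)/2$. Let $y_u$ be the center of $u$. Let $\operatorname{cov}(S,\epsilon)$ be the least number of nodes of side at most $\epsilon$ that cover $S$. Set

$$\ell=\lceil\log_2T\rceil,\qquad K=24\ell^2,\qquad\Lambda=10K.$$

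Algorithm 1 keeps a *credit* $\mathrm{cr}(x)$, which measures how far the agent has moved ahead of $x$. Regions with large credit are represented by large cells and receive weaker guarantees.

> **Algorithm 1: Zooming on Credit**
>
> Let $\beta$ be the least power of two that is at least $72\ell$, and set $\mathrm{cr}\equiv0$. Play the center of $X$ in round 1. For $n=1,2,4,\dots$, repeat the following until $I_n$ is over.
>
> 1. Put $a(x)=\beta+\mathrm{cr}(x)/K$. Starting at the root, split every node $u$ with $nL(u)>\min_{x\in u}a(x)$. Let $U$ be the set of leaves, called *cells*. Give cell $u$ the *scale* $\rho_u=nL(u)$.
> 2. If the root was not split, play its center for the rest of $I_n$.
> 3. Otherwise, if $\sum_{u\in U}1/L(u)>\beta/2$, double $\beta$.
> 4. Otherwise, run Algorithm 2 on $U$. For each $u\in U$, add $\mathrm{gain}(u)$ to $\mathrm{cr}(x)$ for all $x\in u$. If Algorithm 2 stopped before the end of $I_n$, double $\beta$.

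We call each run of step 2 or step 4 a *phase*, and also count round 1 as a phase.

Algorithm 2 uses exponential weights in which fine cells are nested inside coarse ones. Fix a smallest cell $u_0$, with center $y_0$. Put $m_{u_0}=1$ and $m_u=T^{-2}$ for $u\ne u_0$. Let $\rho^{(1)}<\dots<\rho^{(J)}$ be the distinct scales. For $H\in\mathbb R^U$, set $\Phi_0=-\infty$ and

$$\Phi_k(H)=\rho^{(k)}\ln\Big(e^{\Phi_{k-1}(H)/\rho^{(k)}}+\sum_{u:\,\rho_u=\rho^{(k)}}m_u\,e^{H(u)/\rho^{(k)}}\Big),\qquad \Phi=\Phi_J,\qquad p(H)=\nabla\Phi(H).$$

The remaining parameters are read off the partition:

$$P=\min_{u\ne u_0}\frac{\rho_u}{\delta(y_u,y_0)},\quad w_u=\min\Big\{1,\frac{\rho_u}{P}\Big\},\quad \gamma_u=\frac1{\rho_uw_u},\quad \gamma=\sum_u\gamma_u,\quad h=\Big\lfloor\frac P{72\ell}\Big\rfloor.$$

Number the rounds of the phase $1,\dots,N$. Round $s$ is *lost* if $d_s>h$ or $s+d_s>N$. Its reward estimate is the vector

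$$\hat\mu_s(u)=\begin{cases}-w_u&\text{if $s$ is lost,}\\ r_s\,1\{u_s=u\}/\pi_s(u)&\text{otherwise.}\end{cases}$$

> **Algorithm 2: Delayed Nested EXP3**
>
> For $t=1,2,\dots$, until the epoch ends:
>
> 1. Let $Q_t=\{s:\ s<t\le s+\min(d_s,h)\}$ be the pending rounds of this phase, and $\sigma_t=|Q_t|$. If $\sum_{s\le t}\sigma_s>Ph$, stop without playing round $t$.
> 2. Let $O_t=\{s<t:\ s\notin Q_t\}$ and $H_t=\sum_{s\in O_t}\hat\mu_s+\sum_{s<t}(2b_s-\theta_sw)$.
> 3. Put $p_t=p(H_t)$ and $\pi_t(u)=(1-\gamma)p_t(u)+\gamma_u$. Draw $u_t\sim\pi_t$ and play $y_{u_t}$.
> 4. Set $b_t(u)=1/(\rho_u\pi_t(u))$ and $\theta_t=\gamma+36\sigma_t/P$.
>
> At the end, put $H^*=\sum_{t\le N}(\hat\mu_t+2b_t-\theta_tw)$ and $B=\sum_{t\le N}b_t$, and return
> $$\mathrm{gain}(u)=B(u)+\Phi(H^*)-H^*(u)+2\rho_u\ln T.$$

The agent knows $Q_t$ and $(\hat\mu_s)_{s\in O_t}$ before round $t$, and it knows $H^*$ after round $N$. The algorithm needs only $T$ and $d$ as input.

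**Regret Bound.**

**Theorem 3.1.** *Let $Z\ge1$ be any number such that*

$$n\cdot\operatorname{cov}\big(S_n(\Lambda\rho),\rho/n\big)\le Z^2\qquad\text{for all } n \text{ and all }\rho\in[Z,n].\tag{1}$$

*Then, with $\kappa=12\sqrt\ell\,\Lambda$ and a universal constant in the $O(\cdot)$, Algorithm 1 satisfies*

$$\mathbb E[R(T)]\le O\big(Z\log^2T+\log^3T\big)+\Psi_\kappa .$$

The first term is a zooming term of the usual kind. If $c\ge1$ and $\operatorname{cov}(S_n(\Lambda\epsilon n),\epsilon)\le c\epsilon^{-z}$ for all $n$ and all $\epsilon\in[n^{-1/2},1]$, then (1) holds with

$$Z=c^{\frac1{z+2}}\,T^{\frac{z+1}{z+2}}.\tag{2}$$

Up to logarithmic factors, Theorem 3.1 is never worse than the adversarial bound of Liu, Chen and Huang (2026); see Appendix A.4. The next theorem shows that the diameter is the right quantity for the second term.

**Theorem 3.2.** *Fix any instance, an epoch $n$, and $\rho>0$ with $\rho\le\frac1{64}\sqrt{D_n}\operatorname{diam}S_n(\rho)$. For every algorithm, the rounds after $n$ can be replaced by rounds with noise-free rewards and total delay at most $D_n$, so that*

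$$\mathbb E[R(T)]\ge\mathbb E[R(n)]+\rho .$$

*If all original delays equal $\tau$, the same conclusion can be reached with the delays left unchanged.*

The algorithm in Theorem 3.2 may know the first $n$ rounds in advance. If those rounds are stationary, then $R(n)\ge0$. In this sense, the price of delay against an arbitrary continuation lies between $\Psi_{1/64}$ and $\Psi_\kappa$.

## 4 Results under a Growth Condition

Fix $\alpha>1$ and $0<c_0\le1/(16\alpha)$. Let $\mathcal C_\alpha$ be the class of reward sequences in which, for every $n$, some $x_n^*$ satisfies

$$G_n(x)\ge c_0\,n\,\delta(x,x_n^*)^\alpha\qquad\text{for all }x\in X.\tag{3}$$

This condition involves only the running averages at the checkpoints. The peak $x_n^*$ may move, and the individual functions $\mu_t$ may have any Lipschitz shape.

**Regret Bound.**

**Theorem 4.1.** *Let $z=d(1-1/\alpha)$.*

*(a) Fix integer budgets $0\le\bar D_n\le\binom{|I_n|}2$. Over $\mathcal C_\alpha$ and all delays with $D_n\le\bar D_n$ for every $n$, the minimax expected regret is*

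$$\tilde\Theta\Big(T^{\frac{z+1}{z+2}}+\max_n\sqrt{\bar D_n}\,\big(\sqrt{\bar D_n}/n\big)^{\frac1{\alpha-1}}\Big).$$

*(b) Over $\mathcal C_\alpha$ with a constant delay $1\le\tau\le T$, the minimax expected regret is*

$$\tilde\Theta\Big(T^{\frac{z+1}{z+2}}+\tau\,(T/\tau)^{\frac{\max\{0,\,\alpha-2\}}{2\alpha-2}}\Big).$$

*Algorithm 1 attains all these rates simultaneously.*

For $\alpha=2$ the penalty is $\max_nD_n/n\le2\sum_td_t/t$. If also $d=1$, a constant delay gives regret $\tilde\Theta(T^{3/5}+\tau)$. Delays up to $T^{3/5}$ are then free, whereas the term $\sqrt D$ allows only $T^{1/5}$. At $\tau=T^{3/5}$ the bound improves from $T^{4/5}$ to $T^{3/5}$. As $\alpha\to\infty$, part (b) approaches the worst-case penalty $\sqrt{\tau T}$.

The sets $S_n(\rho)$ decrease with $n$. For large $T$, the upper bounds therefore still hold, with other constants, if (3) is assumed only for $n\le T/100$.

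## 5 Analysis (Outline)

### 5.1 Zooming on Credit

Each phase has regret $\tilde O(\rho_u)$ against the arms of cell $u$, and it certifies whatever lead the agent has gained over them. Earlier leads pay for the larger regret against coarse cells, so the total regret is $\tilde O(\beta)$.

Conversely, an arm that falls far behind accumulates credit. This places each cell $u$ inside $S_n(\Lambda\rho_u)$. Thus $P$ is at least the smallest ratio $\rho_u/\operatorname{diam}S_n(\Lambda\rho_u)$. A phase tolerates total delay about $P^2/\ell$, so $\beta$ stops doubling once $\Lambda\beta$ exceeds the delay radius and $\beta\ge2Z$.

### 5.2 Potential Analysis with Long Delays

The usual analysis of delayed exponential weights needs the delay to be shorter than the inverse learning rate. Here the waiting time $h$ can be polynomially larger than the smallest scale $\rho_{u_0}$.

Two facts make this possible. First, only the differences $\mu_t(y_u)-\mu_t(y_0)$ move the weights in expectation, and these are at most $\rho_u/P$ in absolute value. Second, the nested probabilities are log-concave in $H$, and the gradient of their logarithm has weighted $\ell_1$ norm $O(\log T)$. A large move of a coarse cell therefore cannot destabilize a fine one. The remaining drift is at most $36(\sigma_t/P)\langle p_t,w\rangle$ per round, and the correction $\theta_tw$ cancels it.

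## 6 Conclusion

The covering number of the near-optimal region controls the cost of bandit feedback, and its diameter controls the cost of delay. One algorithm adapts to both.

We have not optimized logarithmic factors, and on worst-case instances ours are larger than those of earlier work. The multipliers in Theorems 3.1 and 3.2 differ by $O(\log^{5/2}T)$. This is harmless under polynomial growth, but it can matter when $\operatorname{diam}S_n(\rho)$ jumps as a function of $\rho$. Our lower bounds are minimax over continuations, so a particular sequence, such as a stationary one with two distant peaks, may allow a smaller penalty.

## Appendix A: Proof of Theorem 3.1

### A.1 Main Proof

The following lemma, proved in Appendix A.2, describes one phase. In a phase that uses only the root, we set $\mathrm{gain}=0$. In round 1 the root has scale $1$.

**Lemma A.1.** *Condition on the history before a phase with $N$ rounds. The gains are nonnegative, and there is a random variable $\lambda\ge-2N$ with the following properties, where sums run over the phase.*

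*(i) $\mathbb E\lambda\le\mathbb E\sum_t\mu_t(x_t)+15\beta$.*

*(ii) With probability at least $1-T^{-3}$, for all cells $u$ and all $x\in u$,*

$$\mathrm{gain}(u)-12\ell\rho_u\ \le\ \lambda-\sum_t\mu_t(x)\ \le\ 3\,\mathrm{gain}(u)+12\ell\rho_u .$$

*Proof of Theorem 3.1.* The base $\beta$ is doubled only if the root was split, which requires $\beta<n$. So there are fewer than $\ell$ doublings, and always $\beta\le\max\{144\ell,T\}$. Every phase other than round 1 ends an epoch or causes a doubling. Hence there are at most $2\ell$ phases. Let $\mathcal E$ be the event that (ii) holds in all of them, so $\Pr(\mathcal E^c)\le2\ell T^{-3}$.

*Step 1: credits bound deficits.* Assume $\mathcal E$. Let $t$ be the end of a phase, and let $V_t$ be the sum of the variables $\lambda$ so far. The function $a$ never decreases. In each phase, the cell containing $x$ had scale at most $a(x)$. The error terms $12\ell\rho_u$ therefore sum to at most $Ka(x)=K\beta+\mathrm{cr}(x)$. Summing (ii) gives

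$$-K\beta\le V_t-M_t(x)\le4\,\mathrm{cr}(x)+K\beta\qquad\text{for all }x.\tag{4}$$

Apply the left inequality to a maximizer of $M_t$ and the right one to $x$. This gives $G_t(x)\le4Ka(x)$. Every checkpoint ends a phase, so during epoch $n$ we have $x\in S_n(4Ka(x))$.

Let $u$ be a cell other than the root. Its parent was split, so the parent contains a point $x$ with $a(x)<2\rho_u$. For $s\le n$ the function $G_s$ is $n$-Lipschitz, and the parent has diameter $2\rho_u/n$. Since $8K+2\le\Lambda$,

$$u\subseteq S_n(\Lambda\rho_u).\tag{5}$$

Also $2\rho_u>\beta$, and both sides are powers of two, so $\rho_u\ge\beta$. This last inequality holds without $\mathcal E$.

*Step 2: the base stops growing.* Assume $\mathcal E$, and suppose that $\beta\ge2Z$ and $\Lambda\beta>\Psi_\kappa$. By (5), a comparison of volumes, and (1), at most $Z^2/n$ cells have any given scale. Thus

$$\sum_u\frac1{L(u)}=\sum_u\frac n{\rho_u}\le\sum_{j\ge0}\frac{Z^2}{2^j\beta}\le\frac\beta2,$$

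and step 3 of Algorithm 1 does not double $\beta$.

By (5), both $y_u$ and $y_0$ lie in $S_n(\Lambda\rho_u)$. Since $\Lambda\rho_u>\Psi_\kappa$, we have $\kappa\sqrt{D_n}\,\delta(y_u,y_0)\le\Lambda\rho_u$ for every $u$. Hence $P\ge12\sqrt{\ell D_n}$. As $P\ge\beta\ge72\ell$, we get $Ph\ge P^2/(144\ell)\ge D_n$. Within an epoch $\sum_t\sigma_t\le D_n$, so Algorithm 2 does not stop early.

It follows that on $\mathcal E$ the base never exceeds

$$\bar\beta=\max\{144\ell,\ 4Z,\ 2\Psi_\kappa/\Lambda\}.$$

*Step 3: regret.* On $\mathcal E$, (4) gives $\max M_T-V_T\le K\bar\beta$. Outside $\mathcal E$, this difference is at most $3T$. By (i), $\mathbb E[V_T-\sum_t\mu_t(x_t)]$ is at most $30\ell$ times the expected final value of $\beta$. The event $\mathcal E^c$ contributes $O(1)$ to both bounds. Therefore

$$\mathbb E[R(T)]\le(K+30\ell)\bar\beta+O(1)\le54\ell^2\bar\beta+O(1).$$

Since $108\ell^2\le\Lambda$, the theorem follows. ∎

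### A.2 Lemmas for a Single Phase

If only the root is used, Lemma A.1 holds with $\lambda=\sum_t\mu_t(x_t)$. Now consider a run of Algorithm 2. Its stopping rule involves only the delays and the partition. Given the past, the length $N\le n$, the sets $Q_t$ and the set of lost rounds are therefore deterministic.

**Parameters.** Put $\Gamma=\sum_u1/\rho_u$. Step 3 of Algorithm 1 ensures $n\Gamma\le\beta/2$, and hence $2|U|\le\beta\le n$. We have $P\ge\beta$ because distances are at most $1$. We have $P\le n$ because a sibling of $u_0$ is a cell whose center is at distance $L(u_0)$ from $y_0$. Consequently $\gamma_u\le P/(\beta\rho_u)$ and $\gamma\le P/(2n)\le1/2$. Using also $\sigma_t\le h\le P/72$ and the stopping rule, we obtain

$$b_t(u)\le w_u\le1,\qquad\langle p_t,b_t\rangle\le2\Gamma,\qquad0\le\theta_t\le1,\qquad\sum_t\theta_t\le P.\tag{6}$$

A lost round $s\le N-h$ has $d_s>h$, and so contributes $h$ to $\sum_{t\le N}\sigma_t\le Ph$. Thus at most $P+h\le2P$ rounds are lost.

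Let $g_t(u)=\mu_t(y_u)-\mu_t(y_0)$, so that $|g_t|\le w$ coordinatewise. If $t$ is not lost, put $\bar\mu_t(u)=\mu_t(y_u)$ and $o_t=\mu_t(y_0)$. If $t$ is lost, put $\bar\mu_t=-w$ and $o_t=0$. In both cases,

$$-w\le\bar\mu_t-o_t\le g_t\le w.\tag{7}$$

**Randomness.** Generate $(u_t,r_t)$ from $\pi_t$ and an independent seed $\omega_t$. Let $\mathcal F_t$ be generated by $(\omega_s)_{s\in O_t}$, and let $\mathcal G_t$ be generated by $(\omega_s)_{s<t}$. The sets $O_t$ increase with $t$, so by induction $\pi_1,\dots,\pi_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the vectors $\hat\mu_s$ with $s\in Q_t$ are therefore independent, with means $\bar\mu_s$.

Suppose a $\sigma$-field $\mathcal H$ is independent of $\omega_s$ and determines both $\pi_s$ and a vector $\xi$ with $|\xi(u)|\le1/\rho_u$ for all $u$. Then

$$\mathbb E\big[e^{\langle\xi,\hat\mu_s\rangle}\mid\mathcal H\big]\le\exp\big(\langle\xi,\bar\mu_s\rangle+\langle|\xi|,b_s\rangle\big).\tag{8}$$

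This is immediate if $s$ is lost. Otherwise $\langle\xi,\hat\mu_s\rangle\le1$ by (6), and its second moment is at most $\sum_u\xi(u)^2/\pi_s(u)\le\langle|\xi|,b_s\rangle$. Now use $e^y\le1+y+y^2$ for $y\le1$.

We use the properties of $\Phi$ collected in Lemma A.4 below.

**Lemma A.2 (stability).** *If $s\in Q_t$, then $\mathbb E\langle p_t,b_s\rangle\le4\Gamma$.*

*Proof.* Fix $u$, and let $\xi$ be the vector given by Lemma A.4(c) at $H_s$. It is $\mathcal F_s$-measurable, its coordinates sum to zero, and $A:=\langle|\xi|,w\rangle\le2\ell/P$. We have $p_t(u)\le p_s(u)e^{\langle\xi,H_t-H_s\rangle}$, where

$$H_t-H_s=\sum_{i\in O_t\setminus O_s}\hat\mu_i+\sum_{i=s}^{t-1}(2b_i-\theta_iw).$$

The second sum has at most $h$ terms, each contributing at most $2A$ to the exponent. The first has at most $2h$ terms, because $O_t\setminus O_s\subseteq Q_s\cup[s,t)$. Integrate these in decreasing order of $i$, conditioning on $\mathcal F_s\vee\mathcal G_i$. By (6)–(8) and $\sum\xi=0$, each gives a factor of at most $e^{2A}$. Hence

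$$\mathbb E[p_t(u)\mid\mathcal F_s]\le e^{6hA}p_s(u)\le2p_s(u).$$

Multiply by $b_s(u)$, sum over $u$, and apply (6). ∎

**Lemma A.3 (one round).** *Let $\tilde H_t=\sum_{s<t}(\hat\mu_s+2b_s-\theta_sw)$. Then*

$$\mathbb E\big[\Phi(\tilde H_{t+1})-\Phi(\tilde H_t)\big]\le o_t+\mathbb E\langle\pi_t,g_t\rangle+27\Gamma .$$

*Proof.* Put $\tilde p_t=p(\tilde H_t)$ and $f=\bar\mu_t-o_t+3b_t-\theta_tw$. The vector $f$ is $\mathcal F_t$-measurable, and $|f|\le4w$. Shift the increment by $o_t$, apply Lemma A.4(b), and then apply (8) to each coordinate:

$$\mathbb E\big[\Phi(\tilde H_{t+1})-\Phi(\tilde H_t)-o_t\mid\mathcal G_t\big]\le\sum_u\tilde p_t(u)\rho_u\big(e^{f(u)/\rho_u}-1\big)\le\langle\tilde p_t,f\rangle+16\Gamma.\tag{9}$$

We next replace $\tilde p_t$ by $p_t$. They coincide if $\sigma:=\sigma_t$ is zero, so assume $\sigma\ge1$. Let $v=\sum_{s\in Q_t}(\hat\mu_s-o_s)$, so that $\tilde p_t=p(H_t+v)$. Using convexity twice,

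$$\sigma\langle\tilde p_t,f\rangle\le\Phi(H_t+v+\sigma f)-\Phi(H_t+v)\le\Phi(H_t+v+\sigma f)-\Phi(H_t)-\langle p_t,v\rangle .$$

With $Y_u=(v(u)+\sigma f(u))/\rho_u$, Lemma A.4(b) then gives

$$\sigma\langle\tilde p_t-p_t,f\rangle\le\sum_up_t(u)\,\rho_u\big(e^{Y_u}-1-Y_u\big).$$

Put $\bar Y_u=\mathbb E[Y_u\mid\mathcal F_t]$ and $W_u=\sum_{s\in Q_t}b_s(u)/\rho_u$. By conditional independence and (8), $\mathbb E[e^{Y_u}\mid\mathcal F_t]\le e^{\bar Y_u+W_u}$. Moreover $|\bar Y_u+W_u|\le6\sigma w_u/\rho_u\le6h/P\le1$. Therefore

$$\mathbb E\big[e^{Y_u}-1-Y_u\mid\mathcal F_t\big]\le W_u+36\sigma^2w_u^2/\rho_u^2 .$$

Using $w_u/\rho_u\le1/P$ and Lemma A.2, we conclude that

$$\mathbb E\langle\tilde p_t-p_t,f\rangle\le4\Gamma+\frac{36\sigma}P\,\mathbb E\langle p_t,w\rangle.\tag{10}$$

By the choice of $\theta_t$ and by (6) and (7),

$$\langle p_t,f\rangle+\frac{36\sigma}P\langle p_t,w\rangle\le\langle p_t,g_t\rangle-\gamma\langle p_t,w\rangle+6\Gamma\le\langle\pi_t,g_t\rangle+7\Gamma.\tag{11}$$

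The last step uses $|g_t|\le w$ and $\sum_u\gamma_uw_u=\Gamma$. Combining (9), (10) and (11) proves the lemma. ∎

*Proof of Lemma A.1.* Let $\lambda_0=\sum_{s\text{ lost}}\mu_s(y_0)$ and $\lambda=\Phi(H^*)+\lambda_0$. Lemma A.4(a) gives $\mathrm{gain}(u)\ge B(u)\ge0$ and $\lambda\ge H^*(u_0)\ge-2N$.

For (i), sum Lemma A.3 over the phase. We have $\tilde H_{N+1}=H^*$ and $\lambda_0+\sum_to_t=\sum_t\mu_t(y_0)$. The remaining terms satisfy $\Phi(0)+27N\Gamma\le1+27\beta/2\le15\beta$.

For (ii), inequality (8) shows that, for each $u$ and each sign,

$$\mathbb E\exp\Big(\frac1{\rho_u}\sum_t\big[\pm(\hat\mu_t(u)-\bar\mu_t(u))-b_t(u)\big]\Big)\le1 .$$

By Markov's inequality and $2|U|\le T$, with probability at least $1-T^{-3}$ every $u$ satisfies

$$\Big|\sum_t(\hat\mu_t(u)-\bar\mu_t(u))\Big|\le B(u)+4\rho_u\ln T .$$

From the definitions,

$$H^*(u)+\lambda_0-\sum_t\mu_t(y_u)=\sum_t(\hat\mu_t(u)-\bar\mu_t(u))+2B(u)-\Big[w_u\sum_t\theta_t+\sum_{s\text{ lost}}(w_u+g_s(u))\Big].$$

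The bracket lies in $[0,5Pw_u]\subseteq[0,5\rho_u]$. Adding $\Phi(H^*)-H^*(u)=\mathrm{gain}(u)-B(u)-2\rho_u\ln T$ yields

$$\mathrm{gain}(u)-(6\ln T+5)\rho_u\le\lambda-\sum_t\mu_t(y_u)\le\mathrm{gain}(u)+2B(u)+2\rho_u\ln T .$$

Finally, $B(u)\le\mathrm{gain}(u)$, and replacing $y_u$ by $x\in u$ changes the sum by at most $nL(u)=\rho_u$. ∎

### A.3 A Lemma for the Nested Potential

**Lemma A.4.** *For all $H,v\in\mathbb R^U$ and $u\in U$, the following hold.*

*(a) $\Phi$ is convex, $p(H)$ is a probability vector, and $\Phi(H+c\mathbf 1)=\Phi(H)+c$ for real $c$. Also $\Phi(0)\le1$ and $\Phi(H)\ge H(u)+\rho_u\ln m_u$.*

*(b) $\Phi(H+v)-\Phi(H)\le\sum_{u'}p_{u'}(H)\,\rho_{u'}\big(e^{v(u')/\rho_{u'}}-1\big)$.*

*(c) There is a vector $\xi$, depending only on $H$ and $u$, such that $p_u(H+v)\le p_u(H)e^{\langle\xi,v\rangle}$ and*

$$\sum_{u'}\xi(u')=0,\qquad|\xi(u')|\le1/\rho_{u'}\ \text{ for all }u',\qquad\sum_{u'}|\xi(u')|\rho_{u'}\le2\ell .$$

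*Proof.* (a) Log-sum-exp is convex, increasing, and commutes with shifts. By induction, the same holds for each $\Phi_k$. Its gradient is thus a probability vector, supported on cells of scale at most $\rho^{(k)}$. The lower bound on $\Phi$ follows from $\Phi_k\ge\Phi_{k-1}$. Each $\Phi_k(0)$ is nonnegative, so $\ln(1+y)\le y$ gives $\Phi(0)\le T^{-2}\sum_u\rho_u\le1$.

(b) Put $q_k=e^{(\Phi_{k-1}(H)-\Phi_k(H))/\rho^{(k)}}$. For a cell $u$ of scale $\rho^{(j)}$, put $q_u=m_ue^{(H(u)-\Phi_j(H))/\rho^{(j)}}$. The chain rule gives $p_u(H)=q_u\prod_{k>j}q_k$.

Let $\Delta_k=\Phi_k(H+v)-\Phi_k(H)$ and $\varphi_\rho(y)=\rho(e^{y/\rho}-1)$. The definition of $\Phi_k$ gives

$$\varphi_{\rho^{(k)}}(\Delta_k)=q_k\,\varphi_{\rho^{(k)}}(\Delta_{k-1})+\sum_{u:\,\rho_u=\rho^{(k)}}q_u\,\varphi_{\rho_u}(v(u)),$$

where the first term is absent for $k=1$. The value $\varphi_\rho(y)$ is nonincreasing in $\rho$, so we may replace $\rho^{(k)}$ by $\rho^{(k-1)}$ in that term to get an upper bound. Unroll the recursion and use $\Delta_J\le\varphi_{\rho^{(J)}}(\Delta_J)$.

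(c) Let $\nu_k=1/\rho^{(k)}-1/\rho^{(k+1)}>0$, with $1/\rho^{(J+1)}=0$. If $\rho_u=\rho^{(j)}$, the product formula becomes

$$\ln p_u(H)=\ln m_u+\frac{H(u)}{\rho_u}-\sum_{k\ge j}\nu_k\Phi_k(H).$$

This function is concave in $H$. Its gradient $\xi=\mathbf 1_u/\rho_u-\sum_{k\ge j}\nu_k\nabla\Phi_k(H)$ therefore satisfies the required exponential bound. The identity $\sum_{k\ge i}\nu_k=1/\rho^{(i)}$ and the support of $\nabla\Phi_k$ give the first two properties. For the third, $\sum_{u'}|\xi(u')|\rho_{u'}\le1+\sum_k\nu_k\rho^{(k)}\le1+J\le2\ell$. ∎

### A.4 Comparison with the Earlier Bound

Liu, Chen and Huang (2026) define the gap at time $t$ from the rounds whose feedback has arrived, divided by $t$. Their region $X_\epsilon$ contains every arm whose gap is at most $\epsilon$ at some time $t\ge\epsilon^{-2}$. Suppose that $\operatorname{cov}(X_\epsilon,\epsilon)\le c\epsilon^{-d_z}$ for $\epsilon\in(0,1]$, with $c\ge1$.

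At most $\sqrt{2D}$ rewards are missing at any time. For $\rho\ge\max\{\sqrt T,\sqrt D\}$ and $\epsilon=2\Lambda\rho/n\le1$, it follows that $S_n(\Lambda\rho)\subseteq X_\epsilon$. Subdividing the cover gives

$$\operatorname{cov}(S_n(\Lambda\rho),\rho/n)\le c(4\Lambda)^d(n/\rho)^{d_z}.$$

This is also true when $\epsilon>1$ and $\rho\le n$, by covering all of $X$. Hence (1) holds with $Z=(c(4\Lambda)^dT^{d_z+1})^{1/(d_z+2)}+\sqrt D$. Together with $\Psi_\kappa\le\kappa\sqrt D$, this recovers their rate.

## Appendix B: Proof of Theorem 3.2

The hypothesis forces $D_n>0$, so $n\ge2$. Choose $y,y'\in S_n(\rho)$ at distance $w=\operatorname{diam}S_n(\rho)$, and define

$$f(x)=\tfrac14\big(\min\{\delta(x,y),w\}-w/2\big).$$

Then $f(y)=-w/8$ and $f(y')=w/8$. Put $n'=\lceil|I_n|/2\rceil\le n/2$.

Following the blocking argument of Weinberger and Ordentlich (2002), place $q$ blocks of length $k$ after round $n$, with $qk\le n'$. In block $i$ set $\mu_t=\frac12+\varepsilon_if$, where the $\varepsilon_i$ are independent uniform signs. Let $y^*$ be whichever of $y,y'$ earns more over the blocks. In all later rounds set $\mu_t(x)=1-\delta(x,y^*)$.

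The delays will ensure that no feedback from a block arrives before that block has been played. The agent then earns $1/2$ per block round in expectation. The arm $y^*$ trails the leader by at most $\rho$ at time $n$, and it is optimal in every round after the blocks. Averaging over the signs,

$$\mathbb E[R(T)]\ge\mathbb E[R(n)]-\rho+\frac{wk}8\,\mathbb E\Big|\sum_{i\le q}\varepsilon_i\Big| .\tag{12}$$

*Delay budget.* Take $q=1$ and $k=\lceil\sqrt{D_n}/2\rceil\le n'$. Reveal the whole block at its end, and give all later rounds zero delay. The total delay is $k(k-1)/2\le D_n$. The last term of (12) is at least $w\sqrt{D_n}/16$.

*Constant delay.* Take $k=\min\{\tau+1,n'\}$ and $q=\lfloor n'/k\rfloor\ge n'/(2k)$. Then $D_n\le|I_n|\min\{\tau,|I_n|\}\le4kn'$. Khinchin's inequality states that $\mathbb E|\sum_{i\le q}\varepsilon_i|\ge\sqrt{q/2}$ (Szarek, 1976). The last term of (12) is therefore at least $w\sqrt{D_n}/32$.

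In both cases that term is at least $2\rho$, so some fixed choice of signs gives the claim. ∎

## Appendix C: Proof of Theorem 4.1

Write $\psi_n=\sqrt{D_n}\,(\sqrt{D_n}/n)^{1/(\alpha-1)}$. Then $\psi_n\le n$ and $\sqrt{D_n}\,(\psi_n/n)^{1/\alpha}=\psi_n$.

For a constant delay, $D_n\le n\min\{\tau,n\}$, and the reverse inequality holds up to a constant factor when $2\le n\le T/2$. On those epochs $\psi_n$ is of order $n$ if $n\le\tau$, and of order $\tau(n/\tau)^{(\alpha-2)/(2\alpha-2)}$ if $n\ge\tau$. So $\max_n\psi_n$ has the order of the delay term in (b). It remains to prove both bounds in terms of $\max_n\psi_n$.

### C.1 Upper Bound

By (3), $S_n(\rho)$ lies in a ball of radius $(\rho/(c_0n))^{1/\alpha}$. This gives

$$\operatorname{cov}(S_n(\Lambda\epsilon n),\epsilon)\le6^d(\Lambda/c_0)^{d/\alpha}\epsilon^{-z}\qquad\text{for }\epsilon\le1,$$

so $Z=\tilde O(T^{(z+1)/(z+2)})$ by (2). The same inclusion gives

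$$\Psi_\kappa\le\big(2\kappa c_0^{-1/\alpha}\big)^{\frac\alpha{\alpha-1}}\max_n\psi_n .$$

Now apply Theorem 3.1.

### C.2 Lower Bounds

Both constructions consist of three parts:

1. The first $n$ rounds have $\mu_t(x)=1-\|x\|_\infty^\alpha/(4\alpha)$. Thus $R(n)\ge0$.
2. The next at most $n/2$ rounds have $\frac14$-Lipschitz rewards.
3. All later rounds have $\mu_t(x)=1-\delta(x,y^*)$ for some arm $y^*$.

Every such sequence lies in $\mathcal C_\alpha$. Condition (3) is immediate at checkpoints up to $n$. The first two parts are $\frac14$-Lipschitz, so at a checkpoint $s\ge2n$,

$$G_s(x)\ge\Big(s-\frac{3n}2-\frac{3n}8\Big)\delta(x,y^*)\ge\frac s{16}\,\delta(x,y^*)^\alpha .$$

*The delay term.* After part 1, $\operatorname{diam}S_n(\rho)\ge(\rho/n)^{1/\alpha}$ for $\rho\le n$. The hypothesis of Theorem 3.2 therefore holds with $\rho=64^{-\alpha/(\alpha-1)}\psi_n$, whenever $D_n>0$. The continuation built in Appendix B has the form of parts 2 and 3. In case (a), apply it with zero delays in the first $n$ rounds and $D_n=\bar D_n$. In case (b), keep the constant delay. Maximizing over $n$ gives $\Omega(\max_n\psi_n)$.

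*The zooming term.* This is the standard needle argument. It remains valid under any delays, since it allows the agent immediate feedback. Let $n$ be the largest power of two that is at most $T/2$, and put $m=n/2$ and $\epsilon=c_1T^{-1/(z+2)}$.

The cube $[0,(\epsilon/100)^{1/\alpha}]^d$ contains $k=\Omega(\epsilon^{-z})$ points $y_1,\dots,y_k$ that are pairwise at least $2\epsilon$ apart. Since $z>0$, a small enough constant $c_1$ gives $k\ge\max\{2,3\epsilon^2T\}$ and $\epsilon\le1/2$. Each $y_i$ trails by at most $n\epsilon/400$ after part 1.

Choose $i$ uniformly and set $y^*=y_i$. Part 2 has $m$ rounds, with noise-free rewards

$$\mu_t(x)=\zeta_t+g_i(x)\,\zeta_t(1-\zeta_t),\qquad g_i(x)=\max\{0,\ \epsilon-\delta(x,y_i)\},$$

where the $\zeta_t$ are independent and uniform on $[0,1]$. For a fixed value $g=g_i(x)$, the Kullback–Leibler divergence of the uniform law from the law of the reward is at most the corresponding $\chi^2$ divergence. That equals

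$$\int_0^1\big(1+g(1-2\zeta)\big)^2d\zeta-1=g^2/3 .$$

Let $N_i$ count the plays in part 2 at which $g_i>0$, and let $\mathbb E_0$ refer to the model with $g\equiv0$. The supports of the $g_i$ are disjoint, so $\sum_iN_i\le m$. The chain rule, Pinsker's inequality and Jensen's inequality give

$$\frac1k\sum_i\mathbb E_iN_i\le\frac1k\sum_i\Big(\mathbb E_0N_i+m\sqrt{\epsilon^2\,\mathbb E_0N_i/6}\Big)\le\frac mk+m\sqrt{\frac{\epsilon^2m}{6k}}\le\frac{3m}4 .$$

Each play with $g_i=0$ loses $\epsilon/6$ against $y_i$ in expectation, and no play gains against it. The expected regret is thus at least

$$\frac{m\epsilon}{24}-\frac{n\epsilon}{400}=\Omega\big(T^{\frac{z+1}{z+2}}\big).$$

Some fixed choice of $i$ and $(\zeta_t)$ attains this bound. The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
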